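# One Mapping for Every $f$-Leakage: The Accuracy Price of Universal Privacy in Inference as Service

Claude

*Autonomous unpublished manuscript*

***Abstract*—In inference as service, a user randomizes data $Y$ before a server infers a parameter $S$. Jin and Lai measure the leakage through a convex function $f$, and the best mapping depends on $f$. We determine what it costs not to choose $f$. On finite alphabets, call a mapping $\Delta$-universal if, for every convex $f$, it leaks no more than any mapping that loses at most $\Delta$ nats about $S$. For a block of $n$ i.i.d. queries and $\Delta=n\delta$, with $0<\delta<I(S;Y)$, the least loss per query of a universal mapping tends to $\delta\log(eI(S;Y)/\delta)$. For the worst source with at most $m$ parameter values, the least loss is $(1+o(1))\sqrt{2\Delta\log m}$ for fixed $\Delta>0$ as $m\to\infty$. The mappings attaining these limits also meet the best maximal leakage and local differential privacy level available at loss $\Delta$, although we do not compute them efficiently. For $0<\Delta\le1$, a separate polynomial-time algorithm gives a universal mapping with loss $O(\sqrt\Delta\log(em/\Delta))$.**

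## I. Introduction

A device that delegates an inference task to a server must disclose something about its data. Jin and Lai [1] model this with a randomized mapping from the data $Y$ to a message $U$. Accuracy is the mutual information between $U$ and a parameter $S$. Because there is no agreed measure of leakage, they allow a family of measures indexed by a convex function $f$, and they optimize locally for each given $f$. Their experiments produce different mappings for different $f$, and they conclude that the measure should be selected for the task.

That selection is difficult, since the right measure depends on how the server will later use the message. This paper asks whether it can be avoided. We fix an accuracy loss $\Delta$ and seek one mapping that, under every $f$, leaks no more than the global optimum for that $f$ at loss $\Delta$. No slack in leakage is allowed. The question is how much accuracy such a *universal* mapping must lose.

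We give three answers for finite alphabets.

1. For long i.i.d. blocks and a benchmark loss of $\delta\in(0,I(S;Y))$ per query, the price tends to $\delta\log(eI(S;Y)/\delta)$ per query. It depends on the source only through $I(S;Y)$.
2. For the worst source with $|\mathcal S|\le m$, the price is asymptotic to $\sqrt{2\Delta\log m}$ when $\Delta>0$ is fixed and $m\to\infty$.
3. For $0<\Delta\le1$, a quantizer followed by randomized response is universal with loss $O(\sqrt\Delta\log(em/\Delta))$. It can be computed in $O(m|\mathcal Y|^2)$ operations.

The first two answers share one construction. The user hides an accurate prediction of $S$ in a list of decoy predictions and randomizes the required accuracy. The matching lower bounds use only a one-parameter family of smooth functions $f$, all admissible in [1].

Most earlier work fixes the measure. The choice $f=-\log$ gives the information bottleneck [2], [3], whose exact value is NP-hard to compute [4]. Versions with other divergences appear in [5]. Universality over *utilities*, with the privacy notion fixed, is studied in [6], [7]. Simultaneous optimization of convex objectives appears in [8] for resource allocation and in [9] for refinements on bipartite relations. The closest work is by Liao, Kosut, Sankar and Calmon [10]. Under a hard distortion constraint, they show that one mechanism minimizes all prior-independent $f$-leakages. Their solution for prior-dependent leakages involves an optimization that changes with $f$, and they ask what happens under average distortion. Our setting has prior-dependent leakage and average logarithmic distortion. To our knowledge, the price of universality has not been determined there.

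Several of our tools are known. Conditioning a target distribution on a distortion ball is used in [10]. We also use the comparison of binary experiments [11], the competitive optimality of log-optimal portfolios [12], a pairing step as in the alias method [13], and change of measure [14]. Our quantizer starts with a greedy selection of separated centers, as in clustering for anonymity [15].

Section II defines the problem. Section III gives the mappings and the bounds, Section IV gives examples, and Section V concludes. Proofs are in the appendices.

## II. Problem Formulation

All alphabets are finite and logarithms are natural. The marginals $P_S$ and $\mu=P_Y$ have full support. A *mapping* is a channel $p(u|y)$ with any finite output alphabet, so that $S\to Y\to U$ is a Markov chain. By [1, Lemma 1], its *loss* is
$$\ell(U)=I(S;Y)-I(S;U)=\mathbb E\,D(P_{S|Y}\|P_{S|U}).$$
For an output of probability zero, set $P_{S|u}=P_S$. A *prediction* is a distribution on $\mathcal S$. The posterior is the best prediction, so every assignment $u\mapsto R_u$ of predictions satisfies
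$$\ell(U)\le\mathbb E\,D(P_{S|Y}\|R_U).\tag{1}$$
We write $d(y)=D(P_{S|y}\|P_S)$, so that $\mathbb E\,d(Y)=I(S;Y)$.

For a convex $f:(0,\infty)\to\mathbb R$ and a distribution $Q$ on the outputs, put
$$\mathcal L_f(U,Q)=\sum_{y,u}\mu(y)p(u|y)\,f\!\left(\frac{Q(u)}{p(u|y)}\right).$$
As usual, $f(0)=f(0^+)$, $0f(q/0)=q\lim_{t\to\infty}f(t)/t$ and $0f(0/0)=0$. The leakage of [1] is $\mathcal L_f(U)=\mathcal L_f(U,P_U)$. We do not impose the floor $p(u|y)\ge\epsilon$ used there.

*Definition 1:* A mapping $V$ is *$\Delta$-universal* if
$$\mathcal L_f(V)\le\mathcal L_f(U)\tag{2}$$
for every convex $f$ and every $U$ with $\ell(U)\le\Delta$. The *price* $\Pi(P_{SY},\Delta)$ is the infimum of $\ell(V)$ over such $V$.

A constant mapping is universal, so the price is well defined. If a global maximizer of the objective $I(S;U)-\beta\mathcal L_f(U)$ of [1] has loss at most $\Delta$, then a $\Delta$-universal $V$ is within $\ell(V)$ of the maximum, whatever $f$ and $\beta>0$ are.

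Two variants let us state sharper results.

- $V$ is *strongly* $\Delta$-universal if $\mathcal L_f(V)\le\mathcal L_f(U,Q)$ for all convex $f$, all $U$ with $\ell(U)\le\Delta$, and all $Q$.
- $V$ is *weakly* $\Delta$-universal if (2) holds for all such $U$ and the functions $f_\gamma(t)=1/(1+\gamma t)$, $\gamma\ge1$.

Each $f_\gamma$ is smooth and strictly convex with a Lipschitz derivative, as required in [1]. With $L_U=p(U|Y)/p(U)$,
$$\mathcal L_{f_\gamma}(U)=\mathbb E\,\frac{L_U}{L_U+\gamma}.\tag{3}$$

## III. Algorithms and Optimality Proof

### A. Algorithm

We first replace the family of convex functions by one curve. For $\gamma>0$, define
$$M_{U,Q}(\gamma)=\sum_{y,u}\mu(y)\min\{p(u|y),\gamma Q(u)\},\qquad M_U=M_{U,P_U}.$$
This curve is nondecreasing and at most $\min\{1,\gamma\}$. The following fact is classical [11].

*Lemma 1:* If $M_V(\gamma)\ge M_{U,Q}(\gamma)$ for all $\gamma>0$, then $\mathcal L_f(V)\le\mathcal L_f(U,Q)$ for all convex $f$.

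*Proof:* See Appendix A. ∎

Let $G$ be a finitely supported distribution on predictions, and put
$$g(y,r)=G\{R:D(P_{S|y}\|R)\le r\},\qquad g(y,\infty)=1.$$
Let $\rho\in[0,\infty]$ be a finitely valued random radius, generated from $Y$, such that $g(Y,\rho)>0$ almost surely. The radius is not transmitted.

**Algorithm 1: List mapping**

**Input:** $G$, the channel $P_{\rho|Y}$, an integer $k\ge2$, and the data $y$.

**Initialization:** $N=k^3$, and $\nu=G^N$ is the law of a list of $N$ independent predictions.

1. Draw $r$ from $P_{\rho|y}$. Say that a list *hits* if it has an entry $R$ with $D(P_{S|y}\|R)\le r$.
2. If $1+Ng(y,r)\le k$, draw $W$ from $\nu$ conditioned on hitting. Otherwise draw $W$ from $\nu$.
3. Let $a=P_W-\nu$, where $P_W$ is the unconditional law of $W$. If $a(W)=0$, set $W'=W$. Otherwise draw $W'$ from the lists on which $a$ has the opposite sign, with probability proportional to $|a(W')|$.

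**Output:** the unordered pair $V=\{W,W'\}$.

Step 3 converts bounds relative to $\nu$ into bounds relative to the true output distribution.

*Lemma 2:* The output of Algorithm 1 satisfies
$$\ell(V)\le\mathbb E[\rho;\rho<\infty]+\mathbb E[d(Y);\rho=\infty]+\frac{I(S;Y)}k+\log(2k^3+1),\tag{4}$$
$$M_V(\gamma)\ge\mathbb E\min\{1,\gamma k^2g(Y,\rho)\}\qquad(\gamma\ge1),\tag{5}$$
$$M_V(\gamma)\ge\mathbb E\min\{\gamma,\Pr(\rho=\infty\mid Y)\}\qquad(\gamma>0).\tag{6}$$

*Proof:* See Appendix B. ∎

### B. Exact Price for Memoryless Sources

Let $(S^n,Y^n)$ consist of $n$ independent copies of $(S,Y)$, and allow mappings to act on the whole block. For $x\ge0$, define the single-letter curve
$$\phi(x)=\min\{\ell(W):I(Y;W)\le x\}.$$
The minimum is attained, and $\phi$ is convex and nonincreasing [2]. Also $\phi(0)=I(S;Y)$, $\phi(H(Y))=0$ and $\phi(x)\ge\phi(0)-x$. Hence $\phi$ is 1-Lipschitz.

The next lemma says that any part of a mapping with a small likelihood ratio must incur its share of the loss.

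*Lemma 3:* There is a constant $c$, depending only on $P_{SY}$, with the following property. Let $U$ be a mapping of $Y^n$, let $Q$ be a distribution on its outputs, and let $x\ge0$. If a measure $\pi$ of total mass $w$ satisfies
$$0\le\pi(y,u)\le\mu^n(y)\min\{p(u|y),e^{nx}Q(u)\},$$
then
$$\sum_{y,u}\pi(y,u)D(P_{S^n|y}\|P_{S^n|u})\ge nw\phi(x)-c\sqrt n.$$

*Proof:* See Appendix C. ∎

A competitor with budget $n\delta$ can thus use a mapping of loss $nz$ with probability about $\min\{1,\delta/z\}$, and no more. A universal mapping must match this for every $z$ at once. Integrating over $z$ gives the price.

*Theorem 1:* Let $0<\delta<I(S;Y)$. Then
$$\lim_{n\to\infty}\frac1n\Pi(P_{SY}^n,n\delta)=\delta\log\frac{e\,I(S;Y)}{\delta}.$$
The limit is the same if strong or weak universality is used to define the price.

*Proof:* See Appendix D. ∎

### C. Sharp Worst-Case Price for Arbitrary Sources

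For a general source, different competitors can spend their budgets on different parts of the population. One distribution $G$ nevertheless controls all of them.

*Lemma 4:* Let $\rho_0$ be uniform on $\{1,\dots,J\}$ and independent of $Y$. There is a finitely supported $G$ with $g(Y,\rho_0)>0$ such that, for all $U$, $Q$ and $\gamma,k>0$,
$$M_{U,Q}(\gamma)\le\mathbb E\min\{1,\gamma k\,g(Y,\rho_0)\}+\frac{\ell(U)}J+\frac1k.$$

*Proof:* See Appendix E. ∎

We compensate for the two additive terms by giving radius $\infty$ to the most exposed users.

*Theorem 2:* Let $|\mathcal S|\le m$ with $m\ge3$, put $\Lambda=\log m$, and let $0<\Delta\le\Lambda$. There is a strongly $\Delta$-universal mapping with
$$\ell(V)\le\sqrt{2\Delta\Lambda}+\Delta\log\frac{e\Lambda}{\Delta}+4\log\Lambda+9.$$

*Proof:* See Appendix F. ∎

The leading term cannot be improved.

*Theorem 3:* Let $K,q\ge2$ be integers. There is a source with $|\mathcal S|\le K^2q$ on which, for $0<\Delta\le\frac12\log q$, every weakly $\Delta$-universal mapping satisfies
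$$\ell(V)\ge\sqrt{2\Delta\log q}-\Delta-\frac{3\log q+\log(eK)}K.$$

*Corollary 1:* Suppose that $m\to\infty$, $\Delta=o(\log m)$ and $\Delta\log m/(\log\log m)^2\to\infty$. This includes every fixed $\Delta>0$. Then
$$\sup_{P_{SY}:\,|\mathcal S|\le m}\Pi(P_{SY},\Delta)=(1+o(1))\sqrt{2\Delta\log m}.$$

*Proof:* See Appendix G for both statements. ∎

### D. An Efficient Algorithm for Small Loss

The bound of Theorem 2 does not vanish with $\Delta$, and its proof does not compute $G$ efficiently. A second construction avoids both problems.

Let $h(P,R)=\|\sqrt P-\sqrt R\|_2$, so that $h^2(P,R)\le\min\{2,D(P\|R)\}$. Define the distance between $y$ and $y'$ as $h(P_{S|y},P_{S|y'})$. For $\tau>0$, let $b(y)$ be the $\mu$-mass of the closed ball of radius $\tau$ about $y$.

**Algorithm 2: Quantizer**

**Input:** $P_{SY}$ and $\tau$.

1. Scan $\mathcal Y$ in nonincreasing order of $b$. A point becomes a *leader* if it is more than $2\tau$ from all earlier leaders.
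2. Let $A_c$ be the set of points whose nearest leader is $c$, breaking ties arbitrarily. The *parent* of $c$ is the earliest leader within $4\tau$ of $c$, possibly $c$ itself.
3. Process the leaders in reverse order. At $c$, let $F_c$ be the union of the sets passed to $c$.
   - If $\mu(F_c)\ge b(c)$, make $F_c$ a cell with center $c$ and put $C_c=A_c$. Otherwise put $C_c=A_c\cup F_c$.
   - If $c$ is its own parent, make $C_c$ a cell with center $c$. Otherwise pass $C_c$ to the parent.

**Output:** the cell $Z$ that contains $Y$.

*Lemma 5:* Each $y$ lies in a cell of mass at least $b(y)$. The mean squared distance from $Y$ to the center of its cell is at most $196\tau^2$.

*Proof:* See Appendix H. ∎

The quantizer matches every competitor's curve up to an additive error. A randomized response removes that error.

*Lemma 6:* Let $Z$ be a function of $Y$, and let $\epsilon>0$. In $O(|\mathcal Z|^2)$ operations one can compute, from $P_Z$, a channel $Z\to V$ on the same alphabet such that $\Pr(V\ne Z)\le3\epsilon$ and
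$$M_V(\gamma)\ge\min\{1,\gamma,M_Z(\gamma)+\epsilon\}\qquad(\gamma>0).$$

*Proof:* See Appendix I. ∎

*Theorem 4:* Let $|\mathcal S|\le m$ and $0<\Delta\le1$. Run Algorithm 2 with $\tau^2=\sqrt\Delta/2$, and apply Lemma 6 with $\epsilon=16\sqrt\Delta$. The resulting mapping is $\Delta$-universal, has at most $|\mathcal Y|$ outputs, and satisfies
$$\ell(V)\le196\sqrt\Delta\left(2+\log\frac m{\sqrt\Delta}\right).$$
It is computed with $O(m|\mathcal Y|^2)$ real arithmetic operations, square roots and comparisons.

*Proof:* See Appendix J. ∎

Theorem 3 with $q=2$ and $K=\lceil1/\Delta\rceil$ gives $m=O(\Delta^{-2})$ and a price of $\Omega(\sqrt\Delta)$ as $\Delta\to0$. So no general bound of the form $\Delta^a\,\mathrm{polylog}(m/\Delta)$ holds with $a>1/2$.

## IV. Examples and Numerical Results

### A. Examples of leakage measures

Definition 1 covers the four examples of [1]: mutual information and the Jensen–Shannon, Le Cam and squared Hellinger leakages. The Le Cam function equals $2f_1(t)+(t-3)/2$, so the functions $f_\gamma$ give skewed versions of that leakage.

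Universality also has an operational meaning. Suppose an attacker holds a record and a message, and tests whether the message came from that record or from an independent one. At prior odds $1:\gamma$, the least error probability is $M_U(\gamma)/(1+\gamma)$. Taking $f(t)=(1-\gamma t)_+$ shows that a universal mapping makes this test at least as hard as any competitor does, at all odds.

Strong universality covers further measures.

- Sibson's information of order $\alpha\in(0,\infty]$ is $\min_QD_\alpha(P_{YU}\|\mu\times Q)$. For finite $\alpha$, the Rényi divergence $D_\alpha$ is an increasing function of some $\mathcal L_f(U,Q)$, and $D_\infty$ is its limit. Thus every order is covered, including maximal leakage at $\alpha=\infty$ [16].
- If $aQ(u)\le p(u|y)\le a'Q(u)$ for all $y,u$, then $f(t)=(at-1)_++(1-a't)_+$ gives $aP_V(v)\le p(v|y)\le a'P_V(v)$. Take $Q(u)\propto\min_yp(u|y)$. It follows that $V$ is $\varepsilon$-locally differentially private whenever some mapping of loss at most $\Delta$ is.

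### B. Numerical results

Table I evaluates the limit in Theorem 1. Losses are given as fractions of $I(S;Y)$, so the entries apply to every memoryless source.

| Loss allowed to the competitors | Loss of the best universal mapping |
|---|---|
| 0.1% | 0.79% |
| 1% | 5.6% |
| 10% | 33.0% |
| 50% | 84.7% |

TABLE I: ASYMPTOTIC PRICE OF UNIVERSALITY

The price vanishes with the benchmark loss, but the ratio of the two grows without bound.

## V. Conclusion

A user can meet the optimal leakage for every $f$ with one mapping, at a cost in accuracy. We have found the exact limit of this cost for memoryless sources and its leading term for worst-case sources. We have also given a polynomial-time construction with a weaker guarantee.

Several questions remain. The bounds of Theorems 2 and 4 are informative only for large $m$ and small $\Delta$, respectively. For very small $\Delta$, Theorems 3 and 4 leave a logarithmic gap, and we have not determined the rate for fixed $m$. Our lower bounds use the whole family $f_\gamma$, so a short fixed list of measures may have a lower price. Finally, we do not know whether the bound of Theorem 2 can be attained in polynomial time.

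## Appendix A: Proof of Lemma 1

If $f(t)=a+a't+\sum_ic_i(1-\gamma_it)_+$ with $c_i\ge0$ and $\gamma_i>0$, then
$$\mathcal L_f(U,Q)=a+a'+\sum_ic_i\big(1-M_{U,Q}(\gamma_i)\big),$$
and the claim follows. A maximum of finitely many supporting lines of a convex $f$ has this form. Along a countable dense set of contact points, these maxima increase to $f$, and their values at $0$ and slopes at infinity increase to those of $f$. Passing to the limit proves the lemma.

## Appendix B: Proof of Lemma 2

Fix $(y,r)$ and write $g=g(y,r)$. Under $\nu$, the hitting probability is
$$\theta=1-(1-g)^N\ge\frac{Ng}{1+Ng}.$$
If $1+Ng\le k$, then $\theta\ge k^2g$, the list $W$ always hits, and
$$\sum_w\min\{p(w|y,r),\gamma\nu(w)\}=\min\{1,\gamma\theta\}.$$
Otherwise this sum equals $\min\{1,\gamma\}$, and $W$ misses with probability less than $1/k$. Averaging over $r$ and using concavity of the minimum gives (5) for $M_{W,\nu}$. The radius $r=\infty$ falls in the second case, so $p(w|y)\ge\Pr(\rho=\infty|y)\nu(w)$. This gives (6) for $M_{W,\nu}$.

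Next apply the channel of Step 3 to the signed measure $a$. Its positive and negative parts have the same mass $A$. A pair with $a(w)>0>a(w')$ receives
$$a(w)\frac{|a(w')|}A+a(w')\frac{|a(w)|}A=0.$$
Singleton outputs also receive zero. Hence the channel sends $\nu$ to $P_V$. A minimum of sums is at least the sum of the minima, so $M_V\ge M_{W,\nu}$. This proves (5) and (6).

Finally, let $R_V$ be the uniform mixture of $P_S$ and the $2N$ entries of $W$ and $W'$. Then $D(P_{S|Y}\|R_V)-\log(2N+1)$ is always at most $d(Y)$, and it is at most $\rho$ when $W$ hits. Given $(Y,\rho)$, a miss has probability at most $1/k$. Now (1) gives (4).

## Appendix C: Proof of Lemma 3

Assume $w>0$ and put $\kappa=\frac1n\log\frac1w$. Draw $(\tilde Y^n,\tilde U)$ from $\pi/w$, and generate $\tilde S^n$ from $\tilde Y^n$ through $P_{S|Y}^n$. Let $T$ be independent and uniform on $\{1,\dots,n\}$, and put $\tilde W=(\tilde U,T,\tilde Y^{T-1})$. Then $\tilde W\to\tilde Y_T\to\tilde S_T$ is a Markov chain whose last channel is $P_{S|Y}$.

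Let $\Sigma$ denote the sum to be bounded. By (1) applied to the new variables,
$$\frac\Sigma w\ge I(\tilde S^n;\tilde Y^n|\tilde U)\ge\sum_i\big[H(\tilde S_i|\tilde U,\tilde Y^{i-1})-H(\tilde S_i|\tilde Y_i)\big]=nI(\tilde S_T;\tilde Y_T|\tilde W).$$
The second inequality holds because $\tilde S^{i-1}$ is independent of $\tilde S_i$ given $(\tilde U,\tilde Y^{i-1})$. The hypothesis and the chain rule give
$$n(x+\kappa)\ge D(\pi/w\,\|\,\mu^n\times Q)\ge n\,\mathbb E\,D(P_{\tilde Y_T|\tilde W}\|\mu).$$

Since $P_{\tilde Y^n}\le\mu^n/w$, we also have $D(P_{\tilde Y_T}\|\mu)\le\kappa$. Let $\mu_0=\min_y\mu(y)$ and $\xi=\sqrt\kappa/\mu_0$. Pinsker's inequality gives $P_{\tilde Y_T}\le(1+\xi)\mu$. Thus $\mu=(P_{\tilde Y_T}+\xi\mu')/(1+\xi)$ for some distribution $\mu'$.

Define $(Y,W)$ to be $(\tilde Y_T,\tilde W)$ with probability $1/(1+\xi)$. Otherwise draw $Y$ from $\mu'$ and let $W$ reveal it, using separate symbols. Then $Y\sim\mu$, and
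$$\ell(W)\le I(\tilde S_T;\tilde Y_T|\tilde W),\qquad I(Y;W)\le x+\kappa+\xi\log(1/\mu_0).$$
As $\phi$ is 1-Lipschitz, $\Sigma\ge nw[\phi(x)-\kappa-\xi\log(1/\mu_0)]$. The bounds $nw\kappa\le1$ and $nw\sqrt\kappa\le\sqrt n$ finish the proof.

## Appendix D: Proof of Theorem 1

Write $I=I(S;Y)$ and $F(x)=\delta/\max\{\delta,\phi(x)\}$. The claimed limit equals $\int_0^I\min\{1,\delta/z\}\,dz$. It suffices to attain it with strongly universal mappings and to prove the converse for weakly universal ones.

*Achievability.* Lemma 3, applied to the largest admissible $\pi$, shows that every $U$ with $\ell(U)\le n\delta$ satisfies
$$M_{U,Q}(e^{nx})\le F(x)+\frac c{\delta\sqrt n}\qquad(x\ge0).\tag{7}$$

Fix $\zeta>0$. Put $x_j=j\zeta$ for $0\le j\le J$, where $x_J\ge H(Y)$. Put $F_j=\min\{1,F(x_j)+\zeta\}$, so that $F_J=1$. Let $B\in\{0,\dots,J\}$ be independent of $Y^n$ with $\Pr(B\le j)=F_j$.

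For $1\le j\le J$, let $W_j$ attain $\phi(x_j)$, apply it letter by letter, and put $r_j=n(\phi(x_j)+\zeta)$. By the law of large numbers, with probability tending to one,
$$D(P_{S^n|Y^n}\|P_{S^n|W_j^n})\le r_j\quad\text{and}\quad p(W_j^n|Y^n)\le e^{n(x_j+\zeta)}p(W_j^n).$$
Call $y\in\mathcal Y^n$ *good* if, for each $j$, this event has conditional probability at least $1/2$. Then $Y^n$ is good with probability $1-o(1)$.

Let $G$ be the uniform mixture over $j$ of the laws of the random predictions $P_{S^n|W_j^n}$. For good $y$, we have $g(y,r_j)\ge e^{-n(x_j+\zeta)}/(2J)$. With $k=\lceil2Je^{n\zeta}\rceil$, this gives
$$k^2g(y,r_j)\ge e^{-nx_{j-1}}.$$
Run Algorithm 1 with $\rho=r_B$ if $B\ge1$ and $Y^n$ is good, and with $\rho=\infty$ otherwise. Take $n$ so large that $c/(\delta\sqrt n)\le\zeta$.

- If $e^{nx_{j-1}}\le\gamma\le e^{nx_j}$, then (5) and (7) give $M_V(\gamma)\ge F_j\ge M_{U,Q}(\gamma)$.
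- If $\gamma>e^{nx_J}$, then (5) gives $M_V(\gamma)=1$.
- If $\gamma<1$, then (6) and (7) give $M_V(\gamma)\ge\min\{\gamma,F_0\}\ge M_{U,Q}(\gamma)$.

By Lemma 1, $V$ is strongly $n\delta$-universal.

On the block, $d$ has mean $nI=n\phi(0)$ and is uniformly $O(n)$. Hence (4) gives
$$\ell(V)/n\le\mathbb E\,\phi(x_B)+4\zeta+o(1).$$
For $0<z<I$, let $j$ be the largest index with $\phi(x_j)>z$. Then $\Pr(\phi(x_B)>z)=F_j\le\min\{1,\delta/z\}+\zeta$. Integrating over $z$ and letting $\zeta\to0$ proves achievability.

*Converse.* Let $V$ be weakly $n\delta$-universal, and put $\Xi=\frac1n\max\{0,\log L_V\}$. This variable lies in $[0,\log(1/\mu_0)]$. Fix $\eta>0$. Apply Lemma 3, with $Q=P_V$ and $x=j\eta$, to the restriction of $P_{Y^nV}$ to each event $\{(j-1)\eta<\Xi\le j\eta\}$, $j\ge0$. The number of nonempty events is bounded in $n$, so
$$\ell(V)/n\ge\mathbb E\,\phi(\Xi)-\eta-o(1).\tag{8}$$

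Fix $0<z<z'<I$. Choose $x$ with $\phi(x)=z'$, and put $\zeta=(z'-z)/4$. Consider the competitor $U$ that, with probability $F(x)$, applies a minimizer for $\phi(x)$ letter by letter. Otherwise it reveals $Y^n$. It announces which option it used, and its loss is at most $n\delta$.

Take $\gamma=e^{n(x+2\zeta)}$. By (3), weak universality and the law of large numbers,
$$(1-o(1))\Pr(\Xi>x+3\zeta)\le\mathcal L_{f_\gamma}(V)\le\mathcal L_{f_\gamma}(U)\le1-F(x)+o(1).$$
If $\Xi\le x+3\zeta$, then $\phi(\Xi)>z$. Therefore $\liminf_n\Pr(\phi(\Xi)>z)\ge\min\{1,\delta/z'\}$. Let $z'\downarrow z$, integrate over $z$ using Fatou's lemma, and let $\eta\to0$ in (8).

## Appendix E: Proof of Lemma 4

As $G$ varies, the array $(g(y,j))_{y\in\mathcal Y,\,1\le j\le J}$ ranges over the convex hull of finitely many zero-one arrays. This polytope contains a positive array, obtained by mixing the predictions $P_{S|y}$. So some finitely supported $G$ maximizes $\mathbb E\log g(Y,\rho_0)$, and its array is positive. Differentiating toward any other $G'$, with array $g'$, gives
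$$\mathbb E\,\frac{g'(Y,\rho_0)}{g(Y,\rho_0)}\le1.$$
Thus $g'(Y,\rho_0)>kg(Y,\rho_0)$ has probability at most $1/k$.

Let $G'$ be the law of $P_{S|u}$ for $u\sim Q$. Splitting the outputs according to whether $D(P_{S|y}\|P_{S|u})\le j$ gives
$$\sum_u\min\{p(u|y),\gamma Q(u)\}\le\min\{1,\gamma g'(y,j)\}+\Pr\big(D(P_{S|y}\|P_{S|U})>j\mid Y=y\big).$$
Average over $y$ and $j$. At most $t$ positive integers are smaller than $t$, so the last term averages to at most $\ell(U)/J$. Replacing $g'$ by $kg$ in the first term costs at most $1/k$.

## Appendix F: Proof of Theorem 2

Put
$$J=\lceil\sqrt{2\Delta\Lambda}\rceil,\qquad k=\lceil\Lambda\rceil,\qquad\epsilon=\min\{1,\Delta/J+2/k\}.$$
Take $G$ and $\rho_0$ from Lemma 4, and write $\Gamma=g(Y,\rho_0)$. Using $Y$, $\rho_0$ and private randomness, define two events.

- The event $A$ has probability $\epsilon$ and consists of the lowest values of $\Gamma$, with ties broken randomly. So for some $\theta$, we have $\Gamma\le\theta$ on $A$ and $\Gamma\ge\theta$ off $A$.
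- Let $T$ be uniform on $(0,1)$, coupled so that $Y$ is a function of $T$ and $d(Y)$ is nondecreasing in $T$. Put $\Psi(t)=\mathbb E[d(Y);T\le t]$ and $\alpha(t)=\min\{1,(\Delta+1)/\Psi(t)\}$, with $\alpha=1$ where $\Psi=0$. Given $T$, the event $B$ has probability $\alpha(T)$.

Run Algorithm 1 with $\rho=\infty$ on $A\cup B$ and $\rho=\rho_0$ elsewhere. Fix $U$ with $\ell(U)\le\Delta$, and fix $Q$.

*The case $\gamma\ge1$.* By (5),
$$M_V(\gamma)\ge\epsilon+\mathbb E[\min\{1,\gamma k^2\Gamma\};A^c].$$
The right side equals $1$ if $\epsilon=1$ or $\gamma k^2\theta\ge1$. Otherwise $\gamma k\Gamma<1/k$ on $A$, and Lemma 4 gives
$$M_{U,Q}(\gamma)\le\mathbb E[\min\{1,\gamma k\Gamma\};A^c]+\frac\Delta J+\frac2k\le M_V(\gamma).$$

*The case $\gamma<1$.* Let $\pi(y,u)=\mu(y)\min\{p(u|y),\gamma Q(u)\}$, and write its mass as $M_{U,Q}(\gamma)=\gamma t$ with $t\le1$. Its $Y$-marginal is at most $\gamma\mu$. Among such measures of mass $\gamma t$, the integral of $d$ is least when the smallest values of $d$ are filled first. Hence $\sum_{y,u}\pi(y,u)d(y)\ge\gamma\Psi(t)$.

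On the support of $\pi$, the inequality $\log z\le z$ gives
$$d(y)\le D(P_{S|y}\|P_{S|u})+\sum_s\frac{p(s|y)p(s|u)}{p(s)}.$$
Both terms are nonnegative. Integrate the first against $P_{YU}\ge\pi$ and the second against $\gamma\mu\times Q\ge\pi$. This yields $\gamma\Psi(t)\le\Delta+\gamma\le\Delta+1$. So $\alpha\ge\gamma$ on $(0,t]$. By (6) and Jensen's inequality,
$$M_V(\gamma)\ge\mathbb E\min\{\gamma,\alpha(T)\}\ge\gamma t.$$
The two cases and Lemma 1 show that $V$ is strongly universal.

*Loss.* Put $a_s=\Pr(S=s,A)\le p(s)$. Since $d(y)\le\sum_sp(s|y)\log(1/p(s))$,
$$\mathbb E[d(Y);A]\le\sum_sa_s\log\frac1{a_s}\le\epsilon\log\frac m\epsilon\le\frac{\Delta\Lambda}J+2+\frac1e.$$
Since $\Psi(1)=I(S;Y)\le\Lambda$,
$$\mathbb E[d(Y);B]=\int_0^1\alpha\,d\Psi\le\int_0^\Lambda\Big(\min\{1,\tfrac\Delta z\}+\min\{1,\tfrac1z\}\Big)dz=\Delta\log\frac{e\Lambda}\Delta+\log(e\Lambda).$$
Finally,
$$\mathbb E\rho_0+\frac{\Delta\Lambda}J\le\sqrt{2\Delta\Lambda}+1,\qquad\frac{I(S;Y)}k\le1,\qquad\log(2k^3+1)\le3\log\Lambda+\log17.$$
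Substitute these bounds in (4). The constants add up to $5+1/e+\log17<9$.

## Appendix G: Proof of Theorem 3 and Corollary 1

Put $a=\log q$. Let $C$ be uniform on $\{1,\dots,K\}$. Given $C$, let $X_1,\dots,X_C$ be independent and uniform on $q$ symbols, and let $X_t$ be blank for $t>C$. With $T$ independent and uniform on $\{1,\dots,K\}$, define
$$Y=(C,X_1,\dots,X_K),\qquad S=(C,T,X_T).$$
Then $|\mathcal S|\le K^2q$ and $H(Y)=\log K+a(K+1)/2$. For any mapping $V$, the index $T$ is independent of $(Y,V)$, so
$$\ell(V)=H(C|V)+\frac1K\sum_{t=1}^KH(X_t|C,V)\ge\frac{H(Y|V)}K.\tag{9}$$

Let $w=\lfloor K\sqrt{2\Delta/a}\rfloor-1$. If $w<0$, the claimed bound is negative. Otherwise $0\le w<K$ and $aw(w+1)/(2K^2)\le\Delta$.

For $0\le i<K$, let $U_i$ output $(C,X_1,\dots,X_i)$ when $i<C\le i+w$, and output $Y$ otherwise. Then
$$\ell(U_i)=a\Pr(i<T\le C\le i+w)\le\Delta.$$
Moreover, $L_{U_i}\le Kq^i$ when $C\le i+w$, and always $L_{U_i}\le Kq^K$.

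Let $V$ be weakly universal, and put $\psi(t)=\mathbb E[L_V/(L_V+e^t)]\le1$ for $t\ge0$. Comparison with $U_i$ through (3) gives $\psi(t)\le Kq^Ke^{-t}$, and also
$$\psi(t)\le\frac{(K-i-w)_++1}K\qquad\text{for }t\ge2\log K+ia.$$
Split the half-line at the points $2\log K+ia$, $0\le i\le K$. We obtain
$$I(Y;V)\le\mathbb E\log(1+L_V)=\int_0^\infty\psi(t)\,dt\le2\log K+\frac{a(K-w)(K-w+1)}{2K}+a+1.$$
Subtracting from $H(Y)$ gives
$$H(Y|V)\ge a(w-1)-\frac{aw^2}{2K}-\log(eK).$$
Now use (9), together with $w-1\ge K\sqrt{2\Delta/a}-3$ and $aw^2/(2K^2)\le\Delta$. This proves Theorem 3.

Under the hypotheses of Corollary 1, every term after the first in Theorem 2 is $o(\sqrt{\Delta\Lambda})$. For the lower bound, take $K=\lceil\Lambda/\Delta\rceil$ and $q=\lfloor m/K^2\rfloor$. Eventually $2\le K\le\Lambda^2$, so $\log q\sim\Lambda$. The subtracted terms in Theorem 3 are then $O(\Delta)=o(\sqrt{\Delta\Lambda})$.

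## Appendix H: Proof of Lemma 5

Leaders are more than $2\tau$ apart. Hence $A_c$ contains the ball of radius $\tau$ about $c$, and $\mu(A_c)\ge b(c)$.

Every $y$ is within $2\tau$ of a leader $c'$ with $b(c')\ge b(y)$. If $y\in A_c$, then $y$ is also within $2\tau$ of $c$, so $c'$ is within $4\tau$ of $c$. Writing $\hat c$ for the parent of $c$, we get $b(y)\le b(\hat c)$ on $A_c$. In particular, $b(c)\le b(\hat c)$.

A leader is processed before any distinct parent, so the cells partition $\mathcal Y$. We prove by induction that $b\le b(\hat c)$ on $C_c$, and that the conditional root mean square distance from $C_c$ to $c$ is at most $10\tau$.

By the induction hypothesis, $b\le b(c)$ on $F_c$, which gives the first claim. By Minkowski's inequality, a nonempty $F_c$ has root mean square distance at most $14\tau$ to $c$. If $F_c$ is included in $C_c$, then $\mu(F_c)<b(c)\le\mu(A_c)$. So the mean squared distance on $C_c$ is at most $(4+196)\tau^2/2=100\tau^2$. This completes the induction.

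A cell with center $c$ is either $F_c$, or $C_c$ with $\hat c=c$. In both cases its mass is at least $b(c)$, its points satisfy $b(y)\le b(c)$, and its mean squared distance to $c$ is at most $196\tau^2$.

## Appendix I: Proof of Lemma 6

Write $p=P_Z$ and
$$E(\gamma)=1-M_Z(\gamma)=\sum_zp(z)(1-\gamma p(z))_+.$$
If $E(1)\le\epsilon$, let $V$ be an independent copy of $Z$. Then $M_V(\gamma)=\min\{1,\gamma\}$ and $\Pr(V\ne Z)=E(1)\le\epsilon$.

Otherwise choose $\lambda>1$ with $E(\lambda)=\epsilon$. As $E$ is piecewise linear, $\lambda$ is found by sorting $p$. Put
$$\eta=\frac\epsilon{E(1)},\qquad\alpha(z)=\frac{(1-\lambda p(z))_+}{1-p(z)}.$$
These numbers lie in $[0,1]$. Define
$$p(v|z)=p(v)\max\{\alpha(z),\alpha(v),\eta\}\qquad(v\ne z),$$
and place the remaining probability on $v=z$. The joint law is symmetric, so $P_V=p$. Also
$$\Pr(V\ne Z)\le2\sum_zp(z)(1-p(z))\alpha(z)+\eta E(1)=3\epsilon.$$

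The ratio $L(z,v)=p(v|z)/p(v)$ lies in $[\eta,1]$ off the diagonal. On the diagonal, $1\le L(z,z)\le\min\{\lambda,1/p(z)\}$. For $\gamma\ge1$, it follows that
$$1-M_V(\gamma)\le\sum_zp(z)^2\big(\min\{\lambda,1/p(z)\}-\gamma\big)_+=(E(\gamma)-\epsilon)_+.$$
For $\gamma<1$, we have $\gamma-M_Z(\gamma)=\gamma E(1)$, and so
$$\gamma-M_V(\gamma)=\sum_{z,v}p(z)p(v)(\gamma-L(z,v))_+\le E(1)(\gamma-\eta)_+=(\gamma-M_Z(\gamma)-\epsilon)_+.$$
These two bounds prove the lemma.

## Appendix J: Proof of Theorem 4

Let $\ell(U)\le\Delta$. For each output $u$ of positive probability, put
$$B_u=\{y:h(P_{S|y},P_{S|u})\le\tau/2\},\qquad a_u=\Pr(Y\notin B_u\mid U=u).$$
Markov's inequality gives $\mathbb E\,a_U\le4\Delta/\tau^2=\epsilon/2$. The triangle inequality gives $\mu(B_u)\le b(y)$ for $y\in B_u$. Therefore
$$\sum_y\min\{p(y|u),\gamma\mu(y)\}\le a_u+\min\{1,\gamma\mu(B_u)\}\le2a_u+\sum_yp(y|u)\min\{1,\gamma b(y)\}.$$
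Averaging over $u$ and using Lemma 5 gives
$$M_U(\gamma)\le\epsilon+\mathbb E\min\{1,\gamma b(Y)\}\le\epsilon+M_Z(\gamma).$$
Since also $M_U(\gamma)\le\min\{1,\gamma\}$, Lemmas 6 and 1 show that $V$ is $\Delta$-universal.

Let $c(v)$ be the center of cell $v$. Let $R_v$ mix $P_{S|c(v)}$ with the uniform distribution on $\mathcal S$, giving the latter weight $\sqrt\Delta$. The function $h^2$ is convex in each argument and at most $2$, so
$$\mathbb E\,h^2(P_{S|Y},R_V)\le196\tau^2+6\epsilon+2\sqrt\Delta=196\sqrt\Delta.$$
By [17, Lemma 5], distributions $P$ and $R$ with $R>0$ satisfy
$$D(P\|R)\le\Big(2+\log\max_s\frac{P(s)}{R(s)}\Big)h^2(P,R).$$
Here $R_v(s)\ge\sqrt\Delta/m$, so (1) gives the stated loss. Computing all distances takes $O(m|\mathcal Y|^2)$ operations, and the remaining steps take $O(|\mathcal Y|^2)$.
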